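# Convergence rates for shallow neural networks with repeatedly guessed inner weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks with one hidden layer of $K$ logistic neurons whose inner weights are drawn from uniform distributions. The layer is drawn $R$ times and the best draw is used. On Barron's class in dimension $d\ge2$, with bounded outer weights, we show that the worst-case squared $L_2$ error has the exact order $K^{-1/d}/\min\{K,K^{1/d}+\log R\}$. Up to a logarithmic factor we also determine the error when the first moment of the Fourier transform has an angular density in $L_q$. For regression with $\sqrt n$ neurons this gives a dichotomy. If $q\ge 2-2/d$, one draw yields Barron's rate $1/\sqrt n$, up to a logarithmic factor. Otherwise $\exp(n^{a})$ draws are needed, for an exponent $a>0$ which we determine. On Barron's class, $a=1/2-1/(2d)$.

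## 1. Introduction

### 1.1. Scope of this article

Barron (1993, 1994) considered regression functions whose Fourier transform has a finite first moment. He showed that $K$ sigmoidal neurons approximate them with squared error of order $1/K$, and that networks with about $\sqrt n$ neurons estimate them at the rate $1/\sqrt n$, up to a logarithmic factor. His inner weights are adapted to the function.

Braun, Kohler, Langer and Walk (2021) reached the same rate with inner weights which are drawn at random and then stay essentially fixed. They call this *representation guessing*. Their theorems use one draw and assume pointwise decay of the Fourier transform or radial symmetry. Their simulations use the best of ten draws.

With enough draws one comes close to any prescribed hidden layer, so the number of draws interpolates between guessing a representation and learning it. This suggests the following question:

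> *How does the error depend on the number of guesses, and how many guesses does Barron's rate require?*

We answer it by matching upper and lower bounds.

### 1.2. Nonparametric regression

Let $d\ge 2$, and let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $[0,1]^d\times\mathbb R$. An estimator $m_n$ of $m(x)=\mathbf E\{Y|X=x\}$ is judged by

$$\|m_n-m\|_X^2=\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx).$$

Our upper bounds hold for every design distribution $\mathbf P_X$. Our lower bounds use the uniform one.

### 1.3. Networks with a guessed hidden layer

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$ and $\tau$ the uniform distribution on $\Theta=\mathbb S\times[-\sqrt d,\sqrt d]$. For $\theta=(w,t)\in\Theta$ and a slope $B$ put

$$\phi_\theta(x)=\sigma\big(B(w^Tx+t)\big),\qquad \sigma(u)=\frac1{1+e^{-u}}.$$

The value $B=\infty$ stands for the threshold neuron $1_{[0,\infty)}(w^Tx+t)$.

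Let $\theta_k^{(r)}=(W_k^{(r)},T_k^{(r)})$, for $k\le K$ and $r\le R$, be independent with law $\tau$ and independent of the data. For each $r$ this is the initialization of Braun et al. (2021). The networks on the $r$-th layer form the set

$$\mathcal F_r(A)=\Big\{\alpha_0+\sum_{k=1}^K\alpha_k\phi_{\theta_k^{(r)}}:\ \sum_{k=0}^K|\alpha_k|\le A\Big\}.$$

We call $\sum_{k=0}^K|\alpha_k|$ the *outer norm* of a network.

### 1.4. Angular Barron classes

For integrable $F:\mathbb R^d\to\mathbb C$ put

$$m_F(x)=\operatorname{Re}\int e^{i\omega^Tx}F(\omega)\,d\omega,\qquad D_F(w)=s_d\int_0^\infty(1+\rho)|F(\rho w)|\rho^{d-1}d\rho,$$

where $s_d$ is the area of $\mathbb S$. We write $dw$ for the uniform probability measure on $\mathbb S$. Then $\int D_F\,dw=\int(1+\|\omega\|)|F(\omega)|\,d\omega$, so $D_F$ describes how the first Fourier moment is spread over the directions. For $1\le q\le\infty$ let

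$$\mathcal B_q=\big\{m_F|_{[0,1]^d}:\ \|D_F\|_{L_q(\mathbb S)}\le1\big\}.$$

These classes decrease in $q$, and their members are bounded by one. The class $\mathcal B_1$ is Barron's.

Braun et al. (2021) assume that $m$ is integrable, and either that its Fourier transform is $O(\|\omega\|^{-d-1}(\log\|\omega\|)^{-2})$ or that it is radial with a finite first moment. In both cases $m$ lies in a multiple of $\mathcal B_\infty$. Their condition and Barron's are thus at opposite ends of the scale.

### 1.5. Main results

Put

$$L=\min\{K,\;K^{1/d}+\log R\},\qquad \varepsilon_q(K,R)=K^{-1-1/d}\Big(\frac KL\Big)^{(2/q-1)_+}.$$

Firstly, the best of $R$ layers approximates every $m\in\mathcal B_q$ with expected squared error $O(\varepsilon_q(K,R))$, using a bounded outer norm.

Secondly, this order cannot be improved. The lower bound loses nothing for $q=1$ and $q\ge2$, and a logarithmic factor for $1<q<2$. With a logarithmic loss it extends to polynomially large outer weights, and for threshold neurons to arbitrary outer weights.

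Thirdly, we determine the number of guesses which an estimator with $\sqrt n$ neurons needs for the rate $1/\sqrt n$. Either one guess is enough, or more than $\exp(n^{1/(2d)})$ are necessary. The change occurs at $q=2-2/d$.

### 1.6. Discussion of related results

#### 1.6.1. On a single random layer

Rahimi and Recht (2009) and Bach (2017) treat mixtures of features whose mixing density lies in $L_\infty$ or $L_2$. Chen, Long and Wu (2023) treat densities in $L_q$ with $q\le2$ and general features, for which the squared error is about $K^{-(2-2/q)}$. This reaches $1/K$ only at $q=2$. On $\mathcal B_q$ we obtain $\varepsilon_q(K,1)=K^{-(2-2/q)-2/(qd)}$.

For threshold neurons, Liu, Mao and Xu (2025) prove the squared error $(K/\log K)^{-1-1/d}$ on the Sobolev space of order $(d+1)/2$, with respect to Lebesgue measure. Fu and Wang (2026) obtain the optimal Sobolev exponents with smooth random sigmoids. Mao and Xu (2025) and Liu, Mao and Xu (2026) give lower bounds for ReLU$^k$ neurons with separated parameters. All these results concern one layer.

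#### 1.6.2. On freely chosen layers

Makovoz (1996) improved Barron's bound to $K^{-1-1/d}$. He also proved lower bounds on the larger class of mixtures of neurons; see Siegel and Xu (2021) for sharp versions. For a fixed linear space, Barron (1993) proved the lower bound $K^{-2/d}$ on $\mathcal B_1$. These two classical orders are the values of $\varepsilon_1(K,R)$ for $R\ge e^K$ and for $R=1$.

#### 1.6.3. On the range between the two

Braun, Kohler and Walk (2019) use repeated initialization in projection pursuit models. He et al. (2026) prove upper bounds for networks in which a fraction of the neurons is trainable. Rubin, Davidovich and Ringel (2025) use large deviations and scaling arguments to study how often a random network aligns with a target. We know of no earlier result giving the order of the error jointly in $K$ and $R$.

The best of $R$ *optimally designed* linear spaces is described by the widths of Temlyakov (1998). These are too small to give our lower bound, see Remark 4.

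#### 1.6.4. On related proof strategies

The upper bound builds on Maurey's sampling argument, as used by Barron (1993), and on its stratified form in Makovoz (1996) and Klusowski and Barron (2018). Here the neurons cannot be placed. We therefore have to handle empty strata, and we choose the strata so that the probability of filling all of them is as large as possible.

The lower bound uses a localized ridgelet transform, cf. Candès (1999). Li et al. (2020) used ridgelets for other lower bounds on random networks. The generic line in Lemma 4.5 is borrowed from comparisons of sliced and ordinary Wasserstein distances, cf. Carrière, Cuturi and Oudot (2017).

### 1.7. Notation

All constants are positive and depend only on $d$, unless stated otherwise. The unnumbered constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The Euclidean norm is $\|\cdot\|$, and $|S|$ is the normalized measure of $S\subseteq\mathbb S$. We put $\hat g(\xi)=\int g(y)e^{-i\xi^Ty}dy$ and $T_\kappa u=\max\{-\kappa,\min\{u,\kappa\}\}$.

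### 1.8. Outline

Section 2 states the approximation results and Section 3 applies them to regression. Section 4 contains the proofs.

## 2. The best of $R$ guessed layers

**Theorem 2.1.** *There are constants $c_1\ge2$ and $c_2$ with the following property. Let $K,R\in\mathbb N$, $1\le q\le\infty$ and $K\le B\le\infty$. Then for every $m\in\mathcal B_q$ and every distribution $\mathbf P_X$ on $[0,1]^d$,*

$$\mathbf E\min_{r\le R}\ \min_{f\in\mathcal F_r(c_1)}\|f-m\|_X^2\le c_2\,\varepsilon_q(K,R).$$

**Remark 1.** The slope used by Braun et al. (2021) satisfies $B\ge K$ for large $n$. For $q\ge2$, and hence under their assumptions, a single guess attains Makovoz's order $K^{-1-1/d}$, for every design and without a logarithmic factor.

The lower bound allows more freedom than $\mathcal F_r(A)$ does. Consider networks

$$f(x)=\alpha_0+\sum_{k=1}^K\alpha_k\,\sigma\big(B_k(w_k^Tx+t_k)\big),\qquad w_k\in\mathbb S,\quad t_k\in\mathbb R,\quad 0<B_k\le\infty .$$

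We say that $f$ *follows a guess* if $\max_k\|w_k-W_k^{(r)}\|\le K^{-1/d}$ for some $r\le R$. So slopes and biases may be learned freely, and directions may move a little.

**Theorem 2.2.** *Let $K,R\in\mathbb N$ and $1\le q\le\infty$.*

*(a) Let $2\le A<\infty$. Put $A_*=AK$ if $1<q<2$, and $A_*=A$ otherwise. There is $m\in\mathcal B_q$ such that, with probability at least $1-e^{-L}$, every network $f$ which follows a guess and has outer norm at most $A$ satisfies*

$$\int_{[0,1]^d}|f(x)-m(x)|^2dx\ \ge\ c_3\,\frac{\varepsilon_q(K,R)}{(\log A_*)^{2d+2}} .$$

*(b) For networks of threshold neurons the same holds with $A_*=2K$ and without any restriction on the outer weights.*

Together the two theorems give the exact order on Barron's class.

**Corollary 2.1.** *Fix $A\in[c_1,\infty)$ and let $B\ge K$. With constants depending only on $d$ and $A$,*

$$\sup_{m\in\mathcal B_1,\ \mathbf P_X}\mathbf E\min_{r\le R}\min_{f\in\mathcal F_r(A)}\|f-m\|_X^2\ \asymp\ \begin{cases}K^{-2/d},&\log R\le K^{1/d},\\[2pt] K^{-1/d}/\log R,&K^{1/d}\le\log R\le K,\\[2pt] K^{-1-1/d},&K\le \log R.\end{cases}$$

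**Remark 2.** The first $\exp(K^{1/d})$ guesses improve the worst-case error only by a constant factor. Pooling the neurons is far more effective than selecting a layer: one layer of $RK$ neurons has error of order $(RK)^{-2/d}$.

**Remark 3.** The hard function in Theorem 2.2 depends on $K$ and $R$. It is an average of plane waves of frequency about $K^{1/d}$ whose directions fill a cap of measure about $L/K$. A typical layer has about $L$ directions in this cap. Approximating the function requires a large multiple of that number, and this has probability at most $e^{-2L}$.

**Remark 4.** A bound for general linear spaces cannot give Theorem 2.2. On the cube, $m\in\mathcal B_1$ has a trigonometric expansion with $\sum(1+\|\xi\|)|c_\xi|\le C$. Keep the frequencies below $cK^{1/d}$, discard those above $K$, and sample $M\le K/4$ of the others by Maurey's method. This gives squared error $C/(MK^{2/d})$ in one of $K^{CM}$ spaces of dimension $K$. For $\log R=K^{1/d}$, designed spaces therefore reach $K^{-3/d}\log K$, while guessed layers remain at $K^{-2/d}$.

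**Remark 5.** Theorem 2.2 has three limitations. We do not know whether the logarithm is needed for $1<q<2$. For logistic neurons we need some bound on the outer norm, although $A=\exp(K^{o(1)})$ still gives the right exponent. Finally, the theorem concerns networks, not their truncations.

## 3. A least squares estimator with repeated guesses

For $c_1\le A\le\infty$ define

$$\tilde m_n=\arg\min_{f\in\mathcal F_1(A)\cup\dots\cup\mathcal F_R(A)}\ \frac1n\sum_{i=1}^n|Y_i-f(X_i)|^2,\qquad m_n=T_{\log n}\,\tilde m_n .$$

Computing it means solving $R$ convex problems. For $R=1$ and $A=\infty$ it is the linear least squares estimator of Braun et al. (2021). For $A\le\log n$ the truncation is inactive, so Theorem 2.2 applies to $m_n$.

Let $\mathcal D_q$ be the class of distributions with $X\in[0,1]^d$, $m\in\mathcal B_q$ and $\mathbf E\exp(Y^2/4)\le4$. The last condition allows standard normal noise.

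**Theorem 3.1.** *For $n\ge3$, $K,R\in\mathbb N$ and $B\ge K$,*

$$\sup_{\mathcal D_q}\mathbf E\|m_n-m\|_X^2\le c_4\,(\log n)^2\,\frac{K\log n+\log R}{n}+2c_2\,\varepsilon_q(K,R).$$

**Corollary 3.1.** *Let $K=\lceil\sqrt n\rceil$, $B\ge K$ and $n\ge3$.*

*(a) If $q\ge2-2/d$, then for $R=1$ the risk of $m_n$ on $\mathcal D_q$ is at most $c_5(\log n)^3/\sqrt n$.*

*(b) If $1\le q<2-2/d$, the same bound holds for $R=\lceil\exp(n^{a_q})\rceil$, where*

$$a_q=\frac12-\frac{q}{2d(2-q)}>\frac1{2d}.$$

*(c) In case (b), let $\log R\le n^a$ with $1/(2d)\le a<a_q$, and let $p\ge1$. Every estimator $\hat m_n$ with values in the networks which follow a guess and have outer norm at most $n^p$ satisfies*

$$\sup_{\mathcal D_q}\mathbf E\|\hat m_n-m\|_X^2\ge c_6\,(p\log n)^{-2d-2}\;n^{-1/2+(a_q-a)(2/q-1)} .$$

**Remark 6.** For $d=2$, one guess gives Barron's rate on all of Barron's class. For $d\ge3$ the critical number of guesses is $\exp(n^{1/2-1/(2d)})$. With polynomially many guesses the rate is $n^{-1/d}$ up to logarithmic factors, and no rule for selecting the layer improves it.

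**Remark 7.** For $q\ge2$, $R=1$ and $K=\lceil n^{d/(2d+1)}\rceil$, Theorem 3.1 gives the rate $(\log n)^3n^{-(d+1)/(2d+1)}$. So the linear least squares estimator of Braun et al. (2021) beats $1/\sqrt n$, under a weaker assumption, once it is made narrower.

## 4. Proofs

### 4.1. Approximation error of a single random layer

In Sections 4.1–4.3 we assume $K\ge24\cdot2^d$, since otherwise $f=0$ proves Theorem 2.1. Let $N=2^{j_0}$ be the largest power of two with $24N^d\le K$. Then $j_0\ge1$ and $N\asymp K^{1/d}$. A *group* consists of $K_0=8N^d$ independent neurons with law $\tau$. Each layer contains three disjoint groups. We use three tools.

*An integral representation.* Put $\psi_w(s)=s_d\operatorname{Re}\int_0^\infty e^{i\rho s}F(\rho w)\rho^{d-1}d\rho$. Then $m_F(x)=\int\psi_w(w^Tx)\,dw$ and $|\psi_w|,|\psi_w'|\le D_F(w)$. For $|s|\le\sqrt d$,

$$\psi_w(s)=\psi_w(-\sqrt d)+\int_{-\sqrt d}^{\sqrt d}\psi_w'(-t)\,1_{[0,\infty)}(s+t)\,dt .$$

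Moreover $\int|\sigma(Bu)-1_{[0,\infty)}(u)|\,du\le2/B$. Put $\alpha_F=\int\psi_w(-\sqrt d)\,dw$ and $g_F(w,t)=2\sqrt d\,\psi_w'(-t)$. On $[0,1]^d$ we obtain

$$\Big|m_F-\alpha_F-\int g_F(\theta)\phi_\theta\,d\tau\Big|\le\frac{2\|D_F\|_1}{K},\qquad|\alpha_F|\le\|D_F\|_1,\qquad|g_F(w,t)|\le2\sqrt d\,D_F(w).\tag{1}$$

*Nested partitions.* Let $\mathcal S_0=\{\mathbb S\}$. For $j\ge1$, cut each facet of $[-1,1]^d$ into $2^{j(d-1)}$ congruent cubes and project them radially. This gives a partition $\mathcal S_j$ of $\mathbb S$ into sets of measure $\asymp2^{-j(d-1)}$ and diameter at most $C2^{-j}$.

A *cell of level $j$* is a set $I=S\times J$, where $S\in\mathcal S_j$ and $J$ is one of $2^j$ equal subintervals of $[-\sqrt d,\sqrt d]$. Thus $\tau(I)\asymp2^{-jd}$. Let $o_I(x)\le1$ be the oscillation of $\theta\mapsto\phi_\theta(x)$ on $I$. For fixed $S$ and $x$, the values of $w^Tx+t$ on the cells $S\times J$ lie in intervals of bounded overlap. As the activation is monotone with values in $[0,1]$,

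$$\sum_J o_{S\times J}(x)^2\le C.\tag{2}$$

*A two-point rule.* Let $g\in L_2(\tau)$ vanish outside a cell $I$, and let $\theta,\theta'$ be independent and uniform on $I$. Put

$$Z=\Big(\int g\,d\tau\Big)\phi_{\theta'}+\tau(I)\,g(\theta)\,(\phi_\theta-\phi_{\theta'}).$$

This network has outer norm at most $\int|g|\,d\tau+2\tau(I)|g(\theta)|$, and

$$\mathbf EZ(x)=\int g(\theta)\phi_\theta(x)\,d\tau,\qquad\operatorname{Var}Z(x)\le4\,o_I(x)^2\,\tau(I)\int g^2d\tau.\tag{3}$$

For the variance bound, fix $\theta_0\in I$ and note that $|Z(x)-\phi_{\theta_0}(x)\int g\,d\tau|\le o_I(x)\big(|\int g\,d\tau|+\tau(I)|g(\theta)|\big)$.

**Lemma 4.1.** *Let $\|D_F\|_1\le1$ and $V\ge\max\{1,\|D_F\|_2^2\}$. On one group there is a network $f$ of outer norm at most $C$ such that for all $x\in[0,1]^d$,*

$$\mathbf E|f(x)-m_F(x)|^2\le C\big(VN^{-d-1}+V^2N^{-2d}\big).$$

*Proof.* From one half of the group take disjoint blocks numbered $j=0,\dots,j_0$, where block $j$ has $2^{j+1}N^{d-1}$ neurons. Call a cell of level $j$ *served* if it contains at least two neurons of block $j$. The cell $\Theta$ of level $0$ is always served. A cell of level $j$ which is not served is missed by one of the two halves of block $j$. This has probability at most

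$$2\exp\big(-2^jN^{d-1}\tau(I)\big)\le2\exp(-c\,2^{j_0-j}).$$

Let $j(\theta)$ be the highest level at which the cell containing $\theta$ is served. Then

$$\mathbf P\{j(\theta)=j\}\le p_j:=C\exp(-c\,2^{j_0-j}).$$

For a served cell $I$ of level $j$, let $g_I=g_F1_I1_{\{j(\cdot)=j\}}$, so that $\sum_Ig_I=g_F$. Apply the two-point rule to $g_I$ with the first two neurons $\theta_I,\theta_I'$ of block $j$ in $I$. Let $f_1$ be $\alpha_F$ plus the sum of these networks.

Condition on the cell, of the level of its block, in which each neuron lies. The selected neurons are then independent and uniform on their cells. Hence $f_1$ has conditional mean $\alpha_F+\int g_F\phi_\theta\,d\tau$. For $I=S\times J$ of level $j$ we have $\mathbf E\int g_I^2\,d\tau\le Cp_j2^{-j}\int_SD_F^2\,dw$, where $g_I=0$ if $I$ is not served. By (1)–(3),

$$\mathbf E|f_1(x)-m_F(x)|^2\le CV\sum_{j\le j_0}p_j2^{-j(d+1)}+\frac4{K^2}\le CVN^{-d-1}.$$

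The outer norm of $f_1$ is at most $1+2\sqrt d+2\Gamma$, where $\Gamma=\sum_I\tau(I)|g_I(\theta_I)|$. The conditional mean of $\Gamma$ is $\int|g_F|\,d\tau\le2\sqrt d$, and

$$\operatorname{Var}\Gamma\le\mathbf E\sum_I\tau(I)\int g_I^2\,d\tau\le CV\sum_{j\le j_0}p_j2^{-jd}\le CVN^{-d}.$$

So $\Gamma\le2\sqrt d+1$ except with probability $CVN^{-d}$.

Construct an independent copy $f_2$ on the other half of the group. Let $f$ be the first of $f_1,f_2$ for which this bound on $\Gamma$ holds, and let $f=0$ if it holds for neither. The latter has probability at most $CV^2N^{-2d}$, and $|m_F|\le1$. ∎

### 4.2. Approximation error of a lucky layer

**Lemma 4.2.** *There are constants $\delta\le1\le C_0$ with the following property. Let $\|D_F\|_1\le1$, let $\mathbf P_X$ be given, and let $1\le M\le\max\{1,\delta N^{d-1}\}$. There is an event $\mathcal E$, determined by two groups and independent auxiliary variables, with*

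$$\mathbf P(\mathcal E)\ge e^{-C_0MN},\qquad\text{and}\qquad\mathbf P(\mathcal E)=1\ \text{ if }M=1 .$$

*On $\mathcal E$ the two groups carry a network $f$ of outer norm at most $C$ such that*

$$\mathbf E\big\{\|f-m_F\|_X^2\,\big|\,\mathcal E\big\}\le\frac C{MN^2}.$$

*Proof.* *Step 1: decomposition into sectors.* Fix a radial Schwartz function $\eta$ with $\int e^{i\omega^Tx}\eta(\omega)\,d\omega=1$ for $\|x\|\le\sqrt d$. Then $m_{F*\eta}=m_F$ on the cube.

For $j\ge j_0$ and $S\in\mathcal S_j$, let $P_S$ consist of the points $\rho w$ with $w\in S$ and $2^{j-1}<\rho\le2^j$. For $j=j_0$ take $0<\rho\le N$ instead. Let $F_S=(F*\eta)1_{P_S}$.

Two points $\rho w,\rho w'\in P_S$ have distance at most a constant $C'$. Put $\eta^*(\omega)=\sup_{\|u\|\le C'}|\eta(\omega+u)|$ and $F^*=|F|*\eta^*$. Then $|F_S(\rho w)|\le F^*(\rho w')$. Define

$$b_S=\int_{P_S}(1+\|\omega\|)F^*(\omega)\,d\omega .$$

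We have $\sum_Sb_S\le\|D_F\|_1\int(1+\|\omega\|)\eta^*(\omega)\,d\omega\le C$. After dividing $F$ by a constant we may assume $\sum_Sb_S\le1$. Averaging over $w'\in S$ gives

$$D_{F_S}\le\frac{b_S}{|S|}\,1_S .\tag{4}$$

Also $m_F=\sum_Sm_{F_S}$ on the cube, and $|m_{F_S}|\le2^{1-j}b_S$ if $j>j_0$.

*Step 2: sectors which need no luck.* The sectors with $j=j_0$ and $b_S\le1/M$ have together an angular density of integral at most $1$, bounded by $CN^{d-1}/M$. Apply Lemma 4.1 to their sum, on the first group and with $V=CN^{d-1}/M$. The squared error is at most $C/(MN^2)$.

The sectors with $4^j>MN^2$ contribute together at most $2/(N\sqrt M)$ in supremum norm. We discard them.

For $M=1$ no sector remains and the proof is complete. From now on $M\le\delta N^{d-1}$.

*Step 3: thinning.* Keep each remaining sector with $b_S>0$ independently with probability $p_S=\min\{1,MN^24^{-j}b_S\}$, and multiply it by $1/p_S$ if it is kept. The case $p_S<1$ occurs only for $j>j_0$. The thinned sum is unbiased, and its variance at each point is at most

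$$\sum_{S:\,p_S<1}\frac{4^{1-j}b_S^2}{p_S}\le\frac4{MN^2}.$$

Put $\tilde b_S=b_S/p_S$. The sum of the $\tilde b_S$ over the kept sectors has mean at most $1$. By Markov's inequality we can fix a family $\mathcal T$ of kept sectors for which the thinning causes a squared $L_2(\mathbf P_X)$ error of at most $12/(MN^2)$, and for which $\sum_{S\in\mathcal T}\tilde b_S\le3$. By construction, $MN^2\tilde b_S\ge4^j$ for $S\in\mathcal T\cap\mathcal S_j$.

*Step 4: choice of the cells.* For $S\in\mathcal T\cap\mathcal S_j$, let $\ell=\ell_S\ge j$ be the largest integer with $4^j2^{(\ell-j)(d+1)}\le MN^2\tilde b_S$. The set $S\times[-\sqrt d,\sqrt d]$ consists of $\nu_S=2^{j+(\ell-j)d}$ cells of level $\ell$, each of measure $\asymp|S|/\nu_S$. The choice of $\ell$ gives

$$\nu_S2^{\ell_S}\asymp MN^2\tilde b_S,\qquad\sum_{S\in\mathcal T}\nu_S2^{\ell_S-j_0}\le3MN.\tag{5}$$

Give each neuron of the second group an independent mark, which equals $j\ge j_0$ with probability $2^{j_0-j-1}$. Attach the mark $j$ to the cells belonging to $S\in\mathcal T\cap\mathcal S_j$. These $\nu=\sum_S\nu_S$ marked cells are disjoint. Let $\mathcal E$ be the event that each of them contains exactly two marked neurons.

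On $\mathcal E$, apply the two-point rule to $g_{F_S}1_I/p_S$ in each of these cells $I$, and add the constants $\alpha_{F_S}/p_S$. By (1) and (4), the outer norm is at most $C\sum_S\tilde b_S\le C$.

Given $\mathcal E$ and the assignment of neurons to cells, the neurons are independent and uniform on their cells. By (1), the bias with respect to the thinned sum is at most $6/K$, and $K^{-2}\le1/(MN^2)$. By (2)–(5), the variance at each point is at most

$$C\sum_{S\in\mathcal T}\frac{\nu_S}{2^{\ell_S}}\Big(\frac{\tilde b_S}{\nu_S}\Big)^2\le C\sum_{S\in\mathcal T}\frac{\tilde b_S}{MN^2}\le\frac C{MN^2}.$$

The first group is independent of $\mathcal E$. Adding the network from Step 2 therefore proves the error bound.

*Step 5: the probability of $\mathcal E$.* The probability $\pi$ of a marked cell belonging to $S$ satisfies

$$c\,2^{-(d+1)(\ell_S-j_0)}\le K_0\pi\le C.$$

By (5), $\nu\le3\delta N^d$. For small $\delta$ we thus have $2\nu\le K_0/2$, and the total probability $\Pi\le C\nu/K_0$ of the marked cells is at most $1/2$. Taking products over the marked cells,

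$$\mathbf P(\mathcal E)=\frac{K_0!\,(1-\Pi)^{K_0-2\nu}}{(K_0-2\nu)!\,2^\nu}\prod\pi^2\ \ge\ e^{-2K_0\Pi}\prod\frac{(K_0\pi)^2}8\ \ge\ \exp\Big(-C\sum_{S\in\mathcal T}\nu_S(1+\ell_S-j_0)\Big).$$

Since $1+\ell_S-j_0\le2^{\ell_S-j_0}$, the claim follows from (5). ∎

### 4.3. Proof of Theorem 2.1

As $\mathcal B_q\subseteq\mathcal B_2$ for $q\ge2$, we may assume $q\le2$. Let $m=m_F$ with $\|D_F\|_q\le1$, and put $\lambda=(K/L)^{1/q}\ge1$. Write $F=F_1+F_2$, where $F_1$ is the restriction of $F$ to the directions with $D_F\le\lambda$. Then

$$\|D_{F_1}\|_1\le1,\qquad\|D_{F_1}\|_2^2\le\lambda^{2-q}\le K^{1-1/d},\qquad\|D_{F_2}\|_1\le\lambda^{1-q}\le 1.$$

Choose

$$M=\max\Big\{1,\ \min\Big\{\delta N^{d-1},\frac{\log R}{2C_0N}\Big\}\Big\},$$

so that $MN\ge cL$. Apply Lemma 4.2 to $\lambda^{q-1}F_2$ on the first two groups of each layer.

If $M=1$, then $\mathcal E$ occurs in the first layer. If $M>1$, then $R\ge e^{2C_0MN}$, and the probability that $\mathcal E$ occurs in no layer is at most $\exp(-e^{C_0N})\le CK^{-2}$. In that case we take $f=0$.

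Otherwise we use the first layer in which $\mathcal E$ occurs. It is distributed as a layer conditioned on $\mathcal E$, so its third group has the original law. On this group we approximate $m_{F_1}$ by Lemma 4.1 with $V=\lambda^{2-q}$. We add $\lambda^{1-q}$ times the network from Lemma 4.2. The sum has outer norm at most $C$, and the expected squared error is at most

$$C\Big(\lambda^{2-q}K^{-1-1/d}+\frac{\lambda^{2-2q}}{LK^{1/d}}+K^{-2}\Big).$$

Because $\lambda^q=K/L$, each of the first two terms equals $\varepsilon_q(K,R)$. The third is smaller. ∎

### 4.4. A test function almost orthogonal to given neurons

We use the coordinates $y=x-(\frac12,\dots,\frac12)^T$, and $\|\cdot\|_2$ now denotes the norm of $L_2([-\frac12,\frac12]^d)$. A neuron is written as $\phi(y)=\varphi(w^Ty-t)$. For every slope,

$$|\varphi^{(p)}(u)|\le2\,p!\,(2/|u|)^p\qquad(u\ne0,\ p\ge0).\tag{6}$$

This is trivial for threshold neurons. For logistic neurons, scaling reduces it to $\varphi=\sigma$. If $|\operatorname{Im}z|\le\pi/2$, then $|1+e^{-z}|\ge1$. If $|\operatorname{Re}z|\ge\pi/2$, then $|1+e^{-z}|\ge1-e^{-\pi/2}$. Hence $|\sigma(z)|\le2$ for $|\operatorname{Im}z|\le|\operatorname{Re}z|$, and Cauchy's estimate on the disc $|z-u|\le|u|/2$ gives (6).

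Call a function *Gevrey* if its directional derivatives of order $p$ are bounded by $C^{p+1}(p!)^2$. Gevrey cutoff functions exist, see Section 1.4 in Hörmander (1990). Put $r_0=1/(32\sqrt d)$ and fix two Gevrey functions:

- $\chi\ge0$ on $\mathbb R^d$ is even and supported in $\{\|y\|\le r_0\}$, with $\int\chi=1$ and $\hat\chi\ge0$. A convolution square has these properties.
- $\zeta:\mathbb R\to[0,1]$ is supported in $[\frac12,2]$ and equals one on $[\frac34,\frac32]$.

Let $\Psi_p(u)=\frac1{2\pi}\int\zeta(\rho)(i\rho)^{-p}e^{i\rho u}d\rho$ and $\Psi=\Psi_0$. Then $\Psi_p^{(p)}=\Psi$ and $\|\Psi_p\|_1\le C^{p+1}$. We shall use

$$\inf_{p\ge0}C^{p+1}(p!)^2z^{-p}\le C'e^{-c\sqrt z}\qquad(z>0).\tag{7}$$

In particular, integration by parts gives $|\Psi(u)|\le Ce^{-c\sqrt{|u|}}$.

For a frequency $\Omega\ge4$ and $(v,s)\in\mathbb S\times\mathbb R$, define

$$h_{v,s}(y)=\chi(y)\,\Omega\,\Psi\big(\Omega(s-v^Ty)\big),$$

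$$\mathcal Wf(v,s)=\int fh_{v,s}\,dy=\frac1{2\pi}\int\widehat{\chi f}(\rho v)\,\zeta(\rho/\Omega)\,e^{i\rho s}d\rho .$$

Plancherel's theorem and polar coordinates give

$$\iint|\mathcal Wf|^2\,ds\,dv\le C\,\Omega^{1-d}\|f\|_2^2.\tag{8}$$

**Lemma 4.3.** *For a neuron $\phi(y)=\varphi(w^Ty-t)$ let*

$$\Delta=\Delta(v,s)=\min\Big\{1,\ \min_\pm\max\{\|v\mp w\|,|s\mp t|\}\Big\},$$

*and for $\phi\equiv1$ let $\Delta=1$. Then $|\mathcal W\phi(v,s)|\le Ce^{-c\sqrt{\Omega\Delta}}$.*

*Proof.* The case $\Delta=0$ follows from $\|h_{v,s}\|_1\le C$. Replacing $(\varphi,w,t)$ by $(\varphi(-\,\cdot),-w,-t)$ if necessary, we may assume $v^Tw\ge0$.

Suppose first that $\|v-w\|\ge\Delta$. There is a unit vector $e\perp w$ with $e^Tv\ge\Delta/\sqrt2$, and $\phi$ is constant in direction $e$. Integrating by parts $p$ times in this direction gives

$$|\mathcal W\phi|\le(\Omega\, e^Tv)^{-p}\int|\partial_e^p\chi(y)|\,\Omega\,\big|\Psi_p(\Omega(s-v^Ty))\big|\,dy\le C^{p+1}(p!)^2(\Omega\Delta)^{-p}.$$

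Now apply (7). For $\phi\equiv1$, argue in the same way with $e=v$.

Otherwise $\|v-w\|<\Delta\le|s-t|$. Let $\vartheta:\mathbb R\to[0,1]$ be Gevrey, zero on $[-\frac14,\frac14]$ and one outside $(-\frac12,\frac12)$. Put $\tilde\phi=\phi\cdot\vartheta((w^Ty-t)/\Delta)$. By (6) and Leibniz's rule, $|\partial_v^p(\chi\tilde\phi)|\le C^{p+1}(p!)^2\Delta^{-p}$. Integration by parts in direction $v$ bounds $\mathcal W\tilde\phi$ as before.

On the support of $\chi\cdot(\phi-\tilde\phi)$ we have $|s-v^Ty|\ge\Delta-\Delta/2-r_0\Delta\ge\Delta/4$. Hence

$$|\mathcal W(\phi-\tilde\phi)|\le C\int_{|u|\ge\Omega\Delta/4}|\Psi(u)|\,du\le Ce^{-c\sqrt{\Omega\Delta}}.\qquad∎$$

**Lemma 4.4.** *There is a constant $c_*$ with the following property. Let $1\le\gamma\le\Omega$, $\gamma/\Omega\le\varrho\le2$ and $v_0\in\mathbb S$. Put*

$$S=\{u\in\mathbb S:\|u-v_0\|\le\varrho\},\qquad\mu=|S|,\qquad m_0(y)=\int_S\cos(\Omega u^Ty)\,du .$$

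*Let $\phi_0\equiv1$, and let $\phi_1,\dots,\phi_K$ be neurons of which at most $c_*\mu(\Omega/\gamma)^d$ have a direction within distance $2\varrho$ of $\pm v_0$. Then there is a real function $h$, supported in $\{\|y\|\le r_0\}$ and bounded by $C$, with*

$$\|h\|_2^2\le C\mu\Omega^{1-d},\qquad\int hm_0\ge c\mu\Omega^{1-d},\qquad\max_{0\le k\le K}\Big|\int h\phi_k\Big|\le C\Omega^{-d}e^{-c\sqrt\gamma}.$$

*Proof.* We have

$$\widehat{\chi m_0}(\rho v)=\frac12\int_S\big(\hat\chi(\rho v-\Omega u)+\hat\chi(\rho v+\Omega u)\big)\,du\ge0 .$$

Note that $\|\rho v\mp\Omega u\|^2=(\rho-\Omega)^2+\rho\Omega\|v\mp u\|^2$. Since $\hat\chi$ decays rapidly, the expression is at most $C\Omega^{1-d}(1+|\rho-\Omega|)^{-4}$ for $\rho\ge\Omega/2$.

For $v\in S$ and $|\rho-\Omega|\le1$ it is at least $c\Omega^{1-d}$. Indeed, $\hat\chi\ge1/2$ on the ball of radius $2$, and $\{u\in S:\|u-v\|\le1/\Omega\}$ has measure at least $c\Omega^{1-d}$.

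Using $\cos z\ge1-z^2/2$, we obtain for $v\in S$

$$\operatorname{Re}\big(e^{-i\Omega s}\mathcal Wm_0(v,s)\big)=\frac1{2\pi}\int\widehat{\chi m_0}(\rho v)\,\zeta(\rho/\Omega)\cos\big((\rho-\Omega)s\big)\,d\rho\ge(c-Cs^2)\,\Omega^{1-d}.$$

Fix $s_0\le1$ such that the right-hand side is at least $c\Omega^{1-d}/2$ for $|s|\le s_0$.

Let $\Delta_k$ belong to $\phi_k$ as in Lemma 4.3. Let $U$ be the set of $(v,s)\in S\times[-s_0,s_0]$ with $\Delta_k(v,s)\ge\gamma/\Omega$ for all $k$. A neuron excludes points only if its direction is within $2\varrho$ of $\pm v_0$, and then it excludes a set of measure at most $C(\gamma/\Omega)^d$. For small $c_*$, the measure of $U$ therefore lies between $s_0\mu$ and $2s_0\mu$. Put

$$h=\operatorname{Re}\iint_Ue^{-i\Omega s}h_{v,s}\,ds\,dv .$$

Then $|h|\le\|\chi\|_\infty\|\Psi\|_1$, and $\int hf=\operatorname{Re}\iint_Ue^{-i\Omega s}\mathcal Wf$ for real $f$. The lower bound on $\int hm_0$ follows at once. The bound on $\|h\|_2$ follows from (8) and the Cauchy–Schwarz inequality. Finally, by Lemma 4.3,

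$$\Big|\int h\phi_k\Big|\le Ce^{-c\sqrt\gamma/2}\iint_{\mathbb S\times[-1,1]}e^{-c\sqrt{\Omega\Delta_k}/2}\,ds\,dv\le C\Omega^{-d}e^{-c\sqrt\gamma/2}.\qquad∎$$

The next lemma replaces the bound on the outer norm for threshold neurons. It needs no separation of their parameters.

**Lemma 4.5.** *Let $h$ be real, supported in $\{\|y\|\le r_0\}$ and bounded by a constant. Let $\phi_0\equiv1$, and let $\phi_1,\dots,\phi_K$ be threshold neurons. If $|\int h\phi_k|\le\epsilon\le1$ for $0\le k\le K$, then every $f=\sum_{k=0}^K\alpha_k\phi_k$ satisfies*

$$\Big|\int hf\Big|\le CK^{3/2}\sqrt\epsilon\,\|f\|_2 .$$

*Proof.* Replacing $h$ by $h-\chi\int h$ changes $\int hf$ by at most $C\epsilon\|f\|_2$ and at most doubles $\epsilon$. So assume $\int h=0$. Then $G(w,t)=\int_{\{w^Ty\ge t\}}h$ is odd, is Lipschitz with constant $C$, and vanishes for $|t|\ge r_0$.

Let $\lambda_1,\dots,\lambda_d$ be an even Lipschitz partition of unity on $\mathbb S$ with $\lambda_i(w)=0$ for $|w^{(i)}|\le1/(2\sqrt d)$. Then

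$$\int hf=\sum_{i=1}^d\sum_{k=1}^K\alpha_k\lambda_i(w_k)G(w_k,t_k).$$

By symmetry it suffices to bound $\sum_k\alpha_kG_k$, where $G_k=\lambda_d(w_k)G(w_k,t_k)$.

Reversing the orientation of a neuron changes the signs of both $\alpha_k$ and $G_k$. After adjusting $\alpha_0$, it leaves $f$ unchanged almost everywhere. So we may assume $w_k^{(d)}\ge0$.

Write $y=(z,s)$ with $s\in\mathbb R$. Neurons with $w_k^{(d)}=0$ are constant in $s$ and have $G_k=0$, so they play no role below. Each other neuron equals $1_{\{s\ge s_k(z)\}}$ for an affine function $s_k$, whose coefficient vector we call $\xi_k\in\mathbb R^d$. The pair $(w,t)$ depends smoothly on $\xi$, and $\lambda_dG$ vanishes for $\xi$ outside a fixed compact set. Hence $|G_k-G_l|\le C\|\xi_k-\xi_l\|$. If $G_k\ne0$, then $|s_k(z)|\le4\sqrt d\,r_0=1/8$ for $\|z\|\le r_0$.

Let $z$ be uniform on $\{\|z\|\le r_0\}$. For every $\beta>0$,

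$$\mathbf P\{|s_k(z)-s_l(z)|<\beta\|\xi_k-\xi_l\|\}\le C\beta.$$

A union bound with $\beta=c/K^2$ and Markov's inequality yield a point $z$ with

$$|G_k-G_l|\le CK^2|s_k(z)-s_l(z)|\quad\text{for all }k,l,\qquad\int_{-1/2}^{1/2}f(z,s)^2ds\le C\|f\|_2^2 .$$

Let $u$ be the continuous piecewise linear function which vanishes outside $(-\frac14,\frac14)$ and interpolates the values $G_k$ at those $s_k(z)$ which lie in this interval. Then $u(s_k(z))=G_k$ for all $k$. Each piece between two such points contributes at most $CK^2\epsilon$ to $\int|u'|^2$, and each end piece contributes at most $C\epsilon^2$. Thus $\int|u'|^2\le CK^3\epsilon$. Since

$$\sum_k\alpha_kG_k=-\int f(z,s)u'(s)\,ds,$$

the Cauchy–Schwarz inequality completes the proof. ∎

### 4.5. Proof of Theorem 2.2

If $q\ge2$, we replace $L$ by $K$ in this proof, which does not change $\varepsilon_q(K,R)$. Fix $v_0\in\mathbb S$ and put

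$$\varrho=2(L/K)^{1/(d-1)}\in[2K^{-1/d},2].$$

The cap $S$ of Lemma 4.4 then has measure $\mu\asymp L/K$, and $\mu=1$ if $L=K$.

*No layer has many directions near the cap.* The number of $k$ for which $W_k^{(r)}$ is within $3\varrho$ of $\pm v_0$ is binomial with mean at most $C_1L$. With $C_2=2C_1+2$, it exceeds $C_2L$ with probability at most

$$\exp\big((e-1)C_1L-C_2L\big)\le e^{-2L}.$$

If $L<K$, then $R\le e^L$. If $L=K$, the number cannot exceed $C_2L$. So with probability at least $1-e^{-L}$, every network which follows a guess has at most $C_2L$ directions within $2\varrho$ of $\pm v_0$. We work on this event.

Put

$$\gamma=C_4(\log A_*)^2,\qquad\Omega=C_3\gamma K^{1/d}.$$

Here $C_3\ge4$ is so large that $c_*\mu C_3^dK\ge C_2L$, and the large constant $C_4$ is chosen below. Then Lemma 4.4 applies to every network which follows a guess.

*The target.* With $\eta$ as in Section 4.2, put $F=\int_S\eta(\cdot-\Omega u)\,du$. Then $m_0(y)=m_F(y)$ on the centred cube. Returning to the variable $x$ does not change $|F|$.

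We have $D_F(w)\le\int_Sk(u,w)\,du$ with $k(u,w)=D_{\eta(\cdot-\Omega u)}(w)$. This kernel depends only on $u^Tw$, and its integral in either variable is

$$\int(1+\|\omega\|)|\eta(\omega-\Omega u)|\,d\omega\le C\Omega.$$

Young's inequality gives $\|D_F\|_q\le C\Omega\mu^{1/q}$. Therefore, for a small constant $c$,

$$m=c\,\mu^{-1/q}\,\Omega^{-1}m_0\in\mathcal B_q .$$

This function does not depend on the layers.

*Part (a).* Let $f$ follow a guess and have outer norm at most $A$. Lemma 4.4 provides $h$ with

$$\int hm\ge c\mu^{1-1/q}\Omega^{-d},\qquad\Big|\int hf\Big|\le CA\Omega^{-d}e^{-c\sqrt\gamma}.$$

We have $A\mu^{1/q-1}\le CA_*$. So for large $C_4$,

$$\Big|\int hf\Big|\le\frac12\int hm.\tag{9}$$

It follows that

$$\|f-m\|_2^2\ge\frac{(\int hm)^2}{4\|h\|_2^2}\ge c\,\mu^{1-2/q}\,\Omega^{-d-1}\ge c\,\gamma^{-d-1}\varepsilon_q(K,R).$$

*Part (b).* If $\|f\|_2\ge2$, then $\|f-m\|_2\ge1$ and there is nothing to prove. Otherwise Lemmas 4.4 and 4.5 give

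$$\Big|\int hf\Big|\le CK^{3/2}e^{-c\sqrt\gamma},\qquad\int hm\ge cK^{-2}\gamma^{-d}.$$

With $\gamma=C_4(\log2K)^2$ and $C_4$ large, (9) holds again, and we conclude as before. ∎

### 4.6. Proofs of Theorem 3.1 and Corollary 3.1

We use the oracle inequality in the supplement of Kohler and Langer (2021), which goes back to the proof of Theorem 1 in Bagirov, Clausen and Kohler (2009). In our setting it reads as follows. Let $|m|\le1$, $\mathbf E\exp(Y^2/4)\le4$ and $n\ge3$. If $\tilde m_n$ is a least squares estimator over a class $\mathcal F$ and $m_n=T_{\log n}\tilde m_n$, then

$$\mathbf E\|m_n-m\|_X^2\le C\,\frac{(\log n)^2(1+\log\mathcal N)}n+2\inf_{f\in\mathcal F}\|f-m\|_X^2 .$$

Here $\mathcal N$ is the supremum, over all choices of $n$ design points, of the empirical $L_1$ covering number of $T_{\log n}\mathcal F$ at radius $1/(n\log n)$.

Condition on the layers. Our class is contained in a union of $R$ linear spaces of dimension at most $K+1$. Theorems 9.4 and 9.5 in Györfi et al. (2002) give $\log\mathcal N\le\log R+CK\log n$. Taking expectations and applying Theorem 2.1 proves Theorem 3.1.

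For the corollary, the case $q\ge2$ is immediate. For $q<2$, with $a_q$ defined by the formula in part (b),

$$\varepsilon_q(K,R)=\frac1K\Big(\frac{K^{2a_q}}L\Big)^{2/q-1}.$$

We always have $L\ge K^{1/d}$, and $2a_q\le1/d$ holds exactly when $q\ge2-2/d$. This gives (a). In (b) we have $L\ge cK^{2a_q}$ and $\log R\le C\sqrt n$, so Theorem 3.1 applies in the same way.

In (c) we have $L\le Cn^a$. Apply Theorem 2.2(a) with $A=n^p$, and let $X$ be uniform and $Y-m(X)$ standard normal and independent of $X$. The lower bound holds with probability at least $1-1/e$, whatever the data are. Taking expectations proves (c). ∎
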